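# The Critical Density of Polynomial Test Directions in Nonsmooth Continuous-Time Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many polynomial test directions the Karush-Kuhn-Tucker rule with bounded multipliers can support in Lipschitz continuous-time multiobjective problems, under an almost everywhere constraint qualification of Mangasarian-Fromovitz type. Suppose one test space must serve all solutions at which the constraints block descent on a set of arcsine measure greater than $\kappa\in[0,1)$. Then its largest possible density, that is, dimension per unit of degree, is exactly $\kappa$. Linear programs give the obstruction, and a random space attains the bound.

*Key words:* Continuous-time programming, multiobjective optimization, bounded multipliers, random subspaces.

## 1 Introduction

We study the problem

$$\left.\begin{aligned}&\text{Minimize}\quad \phi(x)=\Big(\int_0^1 f_1(t,x(t))dt,\dots,\int_0^1 f_p(t,x(t))dt\Big)\\ &\text{subject to}\quad g_i(t,x(t))\le 0\ \text{ a.e. in }[0,1],\quad i=1,\dots,m,\quad x\in X,\end{aligned}\right\}\quad(VCNP)$$

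where $X\subset L^n_\infty[0,1]$ is open and convex and the data are locally Lipschitz in $x$. Let $H$ be a linear subspace of $L^n_\infty[0,1]$. We say that the *KKT rule holds on $H$* at a feasible point $\bar x$ if there are $\mu\in\mathbb R^p\setminus\{0\}$ and $\lambda\in L^m_\infty[0,1]$ with

$$\mu\ge0,\qquad \lambda_i(t)\ge0,\qquad \lambda_i(t)g_i(t,\bar x(t))=0\quad\text{a.e.},\tag{1}$$

$$\int_0^1\Big[\sum_j\mu_jf_j^0(t,\bar x(t);h(t))+\sum_i\lambda_i(t)g_i^0(t,\bar x(t);h(t))\Big]dt\ge0\quad\forall h\in H.\tag{2}$$

The superscript $0$ denotes Clarke's directional derivative in $x$. The *Fritz John rule* asks only that $(\mu,\lambda)\ne0$.

Continuous-time programming goes back to Bellman [5]. Extending the scalar results of [7], Batista dos Santos, Brandão, Osuna-Gómez and Rojas-Medar [4, Theorems 3.3 and 3.6] stated both rules for (VCNP) as inclusions in an Aumann integral. These inclusions amount to (2) for *constant* $h$. Their derivation passes through a statement for all $h\in L^n_\infty[0,1]$ [4, Lemma 3.4], based on the transposition theorem of [21]. That statement is too strong. If we minimize $\int_0^1x(t)dt$ subject to $-tx(t)\le0$, it gives $\mu=t\lambda(t)$ a.e., and a bounded $\lambda$ forces $(\mu,\lambda)=0$.

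This difficulty is known. Arutyunov, Zhukovskiy and Marinković [2] gave counterexamples to earlier continuous-time theorems of the alternative and proved a version under a regularity assumption. The later work known to us keeps all directions $h$. It either imposes additional regularity [13], [16], [18], or settles for asymptotic multipliers [17].

Our aim is to keep the hypotheses and the exact bounded multipliers of [4], and to find how far the constants can be enlarged within the polynomials. For a linear space $H$ of $\mathbb R^n$-valued polynomials, put

$$H_N=\{h\in H:\deg h<N\},\qquad \bar d(H)=\limsup_{N\to\infty}\frac{\dim H_N}{N}.$$

The answer depends on the *blocked set*

$$B(\bar x)=\{t:\text{ some }v\in\mathbb R^n\text{ has }f_j^0(t,\bar x(t);v)<0\text{ for all }j\},$$

measured by the arcsine law $d\omega=dt/(\pi\sqrt{t(1-t)})$. At these times only the constraints prevent a simultaneous decrease of the integrands.

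Let $0\le\kappa<1$. Consider all local weak efficient solutions that satisfy the constraint qualification of [4] and have $\omega(B(\bar x))>\kappa$. We prove that a space $H$ on which the KKT rule holds at all of them has $\bar d(H)\le\kappa$. Conversely, every growth of $\dim H_N$ compatible with this bound can be matched or exceeded. The threshold does not depend on $n$, $p$ or $m$. With no assumption on the blocked set, any prescribed growth $o(N)$ is possible and positive upper density is not. The construction is probabilistic, and we do not claim that every space of small density works.

The obstruction is a dimension count in the spirit of Landau [15]. The construction is related to Kashin's subspaces [14], on which the $L_1$ and $L_2$ norms are equivalent. It is also related to frequency sets of positive density that satisfy an $L_2$ lower bound on a given set [6], [20], or on all sufficiently large open sets [19]. Here we need an $L_1$ bound, on one infinite-dimensional space, for all sufficiently large measurable sets and all measurable fields of directions. We obtain it from a blockwise form of Gordon's escape argument [11].

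Section 2 collects the tools. Section 3 proves that the density bound is necessary, and Section 4 constructs spaces that attain it.

## 2 Preliminaries

**Hypotheses.** The functions $f_j$ and $g_i$ are defined on $[0,1]\times V$, where $V\subset\mathbb R^n$ is open and convex and every $x\in X$ has $x(t)\in V$ a.e. They are measurable in $t$, and locally Lipschitz in $x$ uniformly in $t$. The functions $f_j(\cdot,x(\cdot))$ are integrable for $x\in X$. Since $X$ is open, all $x$ close to a given $\bar x\in X$ take their values in one compact subset of $V$. In particular, the generalized gradients along $\bar x$ are essentially bounded.

A feasible $\bar x$ is a *local weak efficient solution* if no feasible $x$ in some $L_\infty$-neighbourhood of $\bar x$ has $\phi_j(x)<\phi_j(\bar x)$ for all $j$. The constraint qualification of [4] requires an $\hat h\in L^n_\infty[0,1]$ such that, for each $i$,

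$$g_i^0(t,\bar x(t);\hat h(t))<0\quad\text{for a.e. }t\text{ with }g_i(t,\bar x(t))=0.\tag{3}$$

Fix $n\ge1$ and $0\le\kappa<1$. We call $H$ *$\kappa$-admissible* if, in every problem (VCNP) with this $n$, the KKT rule holds on $H$ at each local weak efficient solution satisfying (3) and $\omega(B(\bar x))>\kappa$.

**Pointwise Multipliers.** The next result follows a classical convexity argument (compare [3]). We include the proof because the transposition theorem is not available.

**Proposition 2.1** *Let $\bar x$ be a local weak efficient solution. There are $\mu\ge0$ with $\sum_j\mu_j=1$, measurable functions $\alpha_0,\dots,\alpha_m\ge0$ with sum $1$, and measurable selections $\xi_j(t)\in\partial_xf_j(t,\bar x(t))$, $\zeta_i(t)\in\partial_xg_i(t,\bar x(t))$ such that, a.e.,*

$$\alpha_0\sum_j\mu_j\xi_j+\sum_{i\ge1}\alpha_i\zeta_i=0,\qquad \alpha_i(t)g_i(t,\bar x(t))=0\quad(i\ge1).\tag{4}$$

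*If (3) holds, then $\alpha_0>0$ a.e.*

**PROOF.** Let $U$ be the set of measurable $x$ that satisfy the inequality constraints and $|x(t)-\bar x(t)|\le r$ a.e. For small $r>0$, we have $U\subset X$ and $\bar x$ is weak efficient in $U$. The set $U$ is closed under splicing two elements along a measurable set, so $\phi(U)$ is convex by Lyapunov's theorem. Separating it from $\phi(\bar x)-\operatorname{int}\mathbb R^p_+$ gives $\mu$ such that $\bar x$ minimizes $\int F(t,x(t))dt$ on $U$, where $F=\sum_j\mu_jf_j$.

For a.e. $t$, the point $\bar x(t)$ minimizes $F(t,y)$ subject to $g_i(t,y)\le0$ and $|y-\bar x(t)|\le r$. Otherwise the measurable projection and selection theorems [8, Chapter III] would give a better element of $U$.

Clarke's multiplier rule [9, Theorem 6.1.1] and sum rule now give a solution $(\alpha,\xi,\zeta)$ of (4) for a.e. $t$. The solution sets have a measurable graph, since membership in a generalized gradient can be tested on rational directions. Hence there is a measurable selection.

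Finally, suppose $\alpha_0(t)=0$ at a time where (3) and (4) hold. Then
$$0=\sum_{i\ge1}\alpha_i\langle\zeta_i,\hat h\rangle\le\sum_{i\ge1}\alpha_ig_i^0(t,\bar x(t);\hat h(t))<0,$$
which is impossible. ■

**Polynomials.** The substitution $t=(1-\cos\theta)/2$ carries $d\theta/\pi$ on $[0,\pi]$ to $\omega$. It turns a polynomial of degree at most $L$ into an even trigonometric polynomial of degree at most $L$. If such a polynomial $y$ satisfies $|y|\le1$ on $[0,1]$, the inequalities of Bernstein and Markov give

$$\Big|\frac{dy}{d\theta}\Big|\le L,\qquad |y'(t)|\le\min\Big\{\frac{L}{\sqrt{t(1-t)}},\,2L^2\Big\}.\tag{5}$$

For $q<\infty$, $\|\cdot\|_q$ is the norm of $L_q(\omega)$, with the Euclidean norm $|\cdot|$ on vectors. The inner product of $L_2(\omega)$ is written $(\cdot,\cdot)$. The Chebyshev polynomials $\tau_k(t)=\sqrt2\cos k\theta$, $k\ge1$, are orthonormal in $L_2(\omega)$.

**Gaussian Processes.** We use the following comparison theorem. It is proved in [10] for finite index sets, and extends to compact ones by taking finite nets.

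**Theorem 2.2** *(Gordon). Let $\Xi_{h,u}$ and $\Upsilon_{h,u}$ be centred Gaussian processes with continuous paths on a product of two compact metric spaces. Suppose that $\mathbb E\,\Xi_{h,u}\Xi_{h',u'}\ge\mathbb E\,\Upsilon_{h,u}\Upsilon_{h',u'}$ for all indices, with equality when $h=h'$. Then, for every real $z$,*

$$\mathbb P(\min_h\max_u\Xi_{h,u}\ge z)\ge\mathbb P(\min_h\max_u\Upsilon_{h,u}\ge z).$$

We also use Wick products of centred jointly Gaussian variables [12, Chapter 3]. They are multilinear and satisfy

$${:}G^4{:}=G^4-6\sigma^2G^2+3\sigma^4,\qquad \mathbb E\big[{:}G_1\cdots G_4{:}\ {:}G_1'\cdots G_4'{:}\big]=\sum_{\rho}\prod_{j=1}^4\mathbb E\,G_jG'_{\rho(j)},\tag{6}$$

where $\sigma^2=\mathbb EG^2$ and $\rho$ runs over the permutations of $\{1,2,3,4\}$.

## 3 Necessity of the Density Bound

The counterexamples come from an explicit family. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For $a,s\in(0,1)$ and $1\le i\le n$, put $b=\max\{a,s\}$ and

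$$c=\mathbf e_i1_{[0,s]}+\mathbf e_11_{(s,b]}.$$

Consider, on $X=L^n_\infty[0,1]$, the linear program

$$\text{Minimize}\ \int_0^1\langle c(t),x(t)\rangle dt\quad\text{subject to}\quad -|t-s|\langle c(t),x(t)\rangle-1_{(b,1]}(t)\le0\ \text{ a.e.}\tag{7}$$

The objective and the constraint may be repeated to obtain any $p$ and $m$. Every feasible $x$ has $\langle c,x\rangle\ge0$ a.e., so $\bar x=0$ is a global minimizer. Condition (3) holds with $\hat h=(1,\dots,1)$, and $B(\bar x)=[0,b]$. After normalizing $\mu$, condition (2) reads

$$\int_0^1\langle c,h\rangle dt=\int_0^1\lambda(t)|t-s|\langle c,h\rangle dt\quad\forall h\in H.\tag{8}$$

We shall violate (8) with directions for which $\langle c,h\rangle$ concentrates at $s$. The first lemma counts the linear conditions needed to make a polynomial negligible on $[0,a]$. The second shows that the remaining freedom produces peaks at many places.

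**Lemma 3.1** *Let $0<a<1$ and $\kappa'>\omega([0,a])$. There is $\gamma>0$ such that, for all large $N$, one can choose at most $\kappa'N$ points with the following property. Every real polynomial $y$ of degree less than $N$ that vanishes at these points satisfies*

$$\max_{[0,a]}|y|\le e^{-\gamma N}\max_{[0,1]}|y|.$$

**PROOF.** Regard $y$ as an even function of $\theta$, and put $\theta_a=\pi\omega([0,a])$. Choose $0<\varepsilon<\pi-\theta_a$ with $(1+\varepsilon)(\theta_a+\varepsilon)<\pi\kappa'$. Let $k=\lceil\varepsilon N\rceil$ and $L=N+k$, and consider the nodes $\theta_l=2\pi l/(2L+1)$, $|l|\le L$. We choose the nodes in $[0,\theta_a+\varepsilon]$. For large $N$ there are at most $\kappa'N$ of them.

Fix $\theta^*\in[0,\theta_a]$. The function $y(\theta)\cos^{2k}((\theta-\theta^*)/2)$ is a trigonometric polynomial of degree at most $L$. The fundamental polynomials for interpolation at all the nodes are normalized Dirichlet kernels, and are bounded by $1$. Hence

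$$|y(\theta^*)|\le\sum_{|l|\le L}|y(\theta_l)|\cos^{2k}\frac{\theta_l-\theta^*}{2}.$$

The terms with $|\theta_l|\le\theta_a+\varepsilon$ vanish. The other nodes are at distance at least $\varepsilon$ from $\theta^*$ on the circle. The sum is therefore at most $(2L+1)\cos^{2k}(\varepsilon/2)\max|y|$, which proves the lemma. ■

**Lemma 3.2** *Let $U$ be a $d$-dimensional space of $\mathbb R^n$-valued polynomials of degree at most $L$, where $d,L\ge1$. Put $\|v\|_\infty=\max_i\max_{[0,1]}|v_i|$ and*

$$\Pi_i(U)=\{s\in[0,1]:|v_i(s)|\ge1/2\text{ for some }v\in U\text{ with }\|v\|_\infty=1\}.$$

*Then these closed sets satisfy $\sum_i\omega(\Pi_i(U))\ge d/(2\pi L)$.*

**PROOF.** We use Auerbach's determinant argument. Fix a basis of $U$. Choose $d$ evaluations $v\mapsto v_{i_l}(s_l)$ whose determinant on this basis has the largest absolute value. This value is nonzero. Cramer's rule gives $v^1,\dots,v^d\in U$ with $\|v^l\|_\infty=1$ and $v^l_{i_k}(s_k)=\delta_{lk}$.

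Let $\theta_l\in[0,\pi]$ correspond to $s_l$. By (5), all angles in $[0,\pi]$ within $1/(2L)$ of $\theta_l$ give points of $\Pi_{i_l}(U)$. Also by (5), $|\theta_l-\theta_k|\ge1/L$ whenever $l\ne k$ and $i_l=i_k$. We thus have $d$ intervals, each of $\omega$-measure at least $1/(2\pi L)$, and those with the same component index do not overlap. ■

**Theorem 3.3** *Let $0\le\kappa<1$, and let $H$ be a linear space of $\mathbb R^n$-valued polynomials with $\bar d(H)>\kappa$. There is a problem (7) with $\omega(B(\bar x))>\kappa$ for which (8) has no solution $\lambda\in L_1[0,1]$. In particular, $H$ is not $\kappa$-admissible.*

*Moreover, for this problem there is $C>0$ such that, for infinitely many $N$, every bounded $\lambda$ satisfying (8) on $H_N$ has $\|\lambda\|_\infty\ge N/C$.*

**PROOF.** Choose $a\in(0,1)$, $\kappa'$ and $\delta$ with

$$\kappa<\omega([0,a])<\kappa'<\delta<\bar d(H).$$

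Take $\gamma$ from Lemma 3.1. Let $H_N'$ consist of those $h\in H_N$ whose first component vanishes at the points of that lemma. Then $\dim H_N'\ge(\delta-\kappa')N$ for infinitely many $N$.

Put $\beta=\min\{\gamma,1\}$ and $k=\lceil\beta N\rceil\le N$, and define

$$U_N=\Big\{t\mapsto(2-t)^k\int_0^th(r)dr\ :\ h\in H_N'\Big\}.$$

This space has the same dimension as $H_N'$, and its elements have degree at most $2N$. By Lemma 3.2, some index $i$ satisfies $\omega(\Pi_i(U_N))\ge(\delta-\kappa')/(4\pi n)$ for infinitely many $N$. The points that lie in infinitely many of these sets therefore form a set of positive measure. Fix one such point $s\in(0,1)$, and take problem (7) with these $a,s,i$. From now on $N$ runs through an infinite sequence with $s\in\Pi_i(U_N)$.

Choose $v\in U_N$ with $\|v\|_\infty=1$ and $v_i(s)\ge1/2$, and put

$$h^N(t)=(2-s)^k\frac{d}{dt}\frac{v(t)}{(2-t)^k}=\Big(\frac{2-s}{2-t}\Big)^k\Big(v'(t)+\frac{k\,v(t)}{2-t}\Big).$$

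Then $h^N\in H_N'$. Since $v(0)=0$,

$$\int_0^sh_i^N(t)dt=v_i(s)\ge\tfrac12.\tag{9}$$

By (5), every component of $h^N$ is bounded by $9N^22^k$ on $[0,1]$. Lemma 3.1 gives

$$\max_{[0,a]}|h_1^N|\le9N^22^ke^{-\gamma N}\le18N^2e^{-(1-\log2)\gamma N}.\tag{10}$$

For $t\le s$ we have $((2-s)/(2-t))^k\le e^{-\beta N(s-t)/2}$. The two bounds for $v'$ in (5) then yield

$$|h_i^N(t)|\le\begin{cases}9N^2e^{-\beta Ns/4},&0\le t\le s/2,\\ C_sNe^{-\beta N(s-t)/2},&s/2\le t\le s,\end{cases}\tag{11}$$

where $C_s$ depends only on $s$.

By (9) and (10), the left side of (8) at $h^N$ is at least $1/2-o(1)$. By (10) and (11), the functions $\psi_N(t)=|t-s|\langle c(t),h^N(t)\rangle$ are uniformly bounded and tend to zero pointwise. For any integrable $\lambda$, the right side of (8) therefore tends to zero by dominated convergence. So (8) fails.

The same estimates give $\int_0^1|\psi_N|dt=O(1/N)$. Since $h^N\in H_N$, this proves the last assertion. ■

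**Remark:** If $H$ also contains the constants, the Fritz John rule fails on $H$ for this problem. Indeed, suppose $\mu=0$. Taking $h=(1,\dots,1)$ in (2) gives $\lambda=0$ a.e. on $[0,b]$, and (1) gives $\lambda=0$ a.e. elsewhere.

## 4 Sufficiency of the Density Bound

We first construct a space that satisfies a family of norm inequalities. We then use these inequalities to replace the possibly unbounded multipliers $\alpha_i/\alpha_0$ of Proposition 2.1 by bounded ones.

For $l\ge1$, put

$$\Lambda_l=\{k\in\mathbb N:l^{10}\le k<(l+1)^{10}\},\qquad M_l=|\Lambda_l|\ge l^9.$$

Let $W_l$ be the space of $\mathbb R^n$-valued combinations of the $\tau_k$, $k\in\Lambda_l$. These spaces are mutually orthogonal in $L_2(\omega)$, and $\dim W_l=nM_l$. A *unit field on $A$* is a measurable map $e:[0,1]\to\mathbb R^n$ with $|e|=1_A$.

Let $Z_l$, $l\ge1$, be independent, with $\sqrt{M_l}\,Z_l$ a standard Gaussian vector of $W_l$. Let $\mathcal A_L$ be the set of finitely supported real sequences $a=(a_l)_{l\ge L}$ with $\sum a_l^2=1$. Write $G_a=\sum_la_lZ_l$.

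**Lemma 4.1** *Let $e$ be a unit field on $A$, and let $Q(t)v=v-\langle e(t),v\rangle e(t)$. Almost surely,*

$$\lim_{L\to\infty}\ \sup_{a\in\mathcal A_L}\Big|\,\|QG_a\|_2^2-(n-\omega(A))\Big|=0,\tag{12}$$

$$\sup_{a\in\mathcal A_L}\|G_a\|_4\le2\sqrt n\quad\text{for all large }L.\tag{13}$$

**PROOF.** The components of $Z_l$ are independent, and each has covariance

$$K_l(t,s)=M_l^{-1}\sum_{k\in\Lambda_l}\tau_k(t)\tau_k(s).$$

We have $|K_l|\le2$. Orthonormality and the Cauchy-Schwarz inequality give $\iint|K_l|\,d\omega\,d\omega\le M_l^{-1/2}\le l^{-9/2}$. Moreover, $K_l(t,t)=1+M_l^{-1}\sum_{k\in\Lambda_l}\cos2k\theta$ tends to $1$ in $L_2(\omega)$.

The matrix $Q(t)$ is an orthogonal projection of trace $n-1_A(t)$. Put $R_{lk}=(QZ_l,Z_k)$, so that $\|QG_a\|_2^2=\sum a_la_kR_{lk}$. For $l\ne k$ we have $\mathbb ER_{lk}=0$, while

$$\mathbb ER_{ll}=\int(n-1_A(t))K_l(t,t)\,d\omega\longrightarrow n-\omega(A).$$

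Also

$$\operatorname{Var}R_{lk}=(1+\delta_{lk})\iint\operatorname{tr}(Q(t)Q(s))\,K_l(t,s)K_k(t,s)\,d\omega\,d\omega\le4n\max\{l,k\}^{-9/2}.$$

These variances are summable, so $\sum_{l,k}(R_{lk}-\mathbb ER_{lk})^2$ is almost surely finite. Its tail over $l,k\ge L$ tends to zero, and the Cauchy-Schwarz inequality gives (12).

For (13), fix a component $i$ and put

$$T_{l_1l_2l_3l_4}=\int{:}Z_{l_1,i}(t)Z_{l_2,i}(t)Z_{l_3,i}(t)Z_{l_4,i}(t){:}\,d\omega(t).$$

If $l$ is the largest index, (6) gives $\mathbb ET_{l_1l_2l_3l_4}^2\le24\cdot2^3\,l^{-9/2}$. At most $4l^3$ quadruples have largest index $l$. Hence $\sum T_{l_1l_2l_3l_4}^2$ is almost surely finite. By multilinearity and the Cauchy-Schwarz inequality, $\int{:}G_{a,i}^4{:}\,d\omega$ tends to zero as $L\to\infty$, uniformly in $a\in\mathcal A_L$.

Since $\mathbb EG_{a,i}(t)^2\le2$, formula (6) gives $G_{a,i}^4\le{:}G_{a,i}^4{:}+12G_{a,i}^2$. Using (12) with $e=0$, we obtain, uniformly in $a\in\mathcal A_L$,

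$$\|G_a\|_4^4\le n\sum_i\int G_{a,i}^4\,d\omega\le12n\|G_a\|_2^2+o(1)=12n^2+o(1).$$

This proves (13). ■

**Theorem 4.2** *Let $0\le\kappa<1$, and let $0\le d_l<M_l$ be integers with $d_l/M_l\to\kappa$. There are subspaces $E_l\subset W_l$, with $\dim E_l\ge d_l$, that have the following property. For every unit field $e$ on a set $A$ with $\omega(A)>\kappa$, there are $L$ and $C$ such that*

$$\|h\|_2\le C\|\langle e,h\rangle\|_1\quad\text{for all }h\in\bigoplus_{l\ge L}E_l.\tag{14}$$

**PROOF.** Put $r_l=nM_l-d_l$. Let $\Gamma_l:W_l\to\mathbb R^{r_l}$ be independent random maps whose matrices in orthonormal bases have independent standard Gaussian entries. Set $E_l=\ker\Gamma_l$.

*One field.* Fix $e$ and $A$, and put

$$\Delta=\sqrt{n-\kappa}-\sqrt{n-\omega(A)}>0,\qquad \eta(e)=\frac{\Delta}{8\sqrt n}.$$

We claim that almost surely there is an $L$ with

$$\|\langle e,h\rangle\|_{4/3}\ge\eta(e)\|h\|_2\quad\text{for all }h\in\bigoplus_{l\ge L}E_l.\tag{15}$$

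For $L\le L'$, let $S_{L,L'}$ be the compact set of all $h=\sum_{l=L}^{L'}h_l$, $h_l\in W_l$, with

$$\|h\|_2=1,\qquad\|\langle e,h\rangle\|_{4/3}\le\eta(e).$$

We bound the probability that $S_{L,L'}$ meets $\bigoplus E_l$, and may assume that it is nonempty.

Take standard Gaussian $\gamma_l\in\mathbb R$ and $b_l\in\mathbb R^{r_l}$, such that all the $\Gamma_l,Z_l,\gamma_l,b_l$ are independent. For $h\in S_{L,L'}$ and $u=(u_l)$ in the unit sphere of $\bigoplus_{l=L}^{L'}\mathbb R^{r_l}$, define

$$\Xi_{h,u}=\sum_lM_l^{-1/2}\big(\langle\Gamma_lh_l,u_l\rangle+\gamma_l\|h_l\|_2|u_l|\big),$$

$$\Upsilon_{h,u}=\sum_l\big(M_l^{-1/2}\|h_l\|_2\langle b_l,u_l\rangle+|u_l|(Z_l,h_l)\big).$$

These are sums of independent copies of Gordon's usual pair of processes. (Comparisons with several independent blocks also appear in [1].) A direct calculation gives

$$\mathbb E\,\Xi_{h,u}\Xi_{h',u'}-\mathbb E\,\Upsilon_{h,u}\Upsilon_{h',u'}=\sum_l\frac{\big(\|h_l\|_2\|h_l'\|_2-(h_l,h_l')\big)\big(|u_l||u_l'|-\langle u_l,u_l'\rangle\big)}{M_l}.$$

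This is nonnegative and vanishes for $h=h'$. So Theorem 2.2 applies.

Let $\Omega_L$ be the event that, for all $l\ge L$ and all $a\in\mathcal A_L$,

$$\frac{|b_l|}{\sqrt{M_l}}\ge\sqrt{n-\kappa}-\frac\Delta8,\qquad\|QG_a\|_2\le\sqrt{n-\omega(A)}+\frac\Delta8,\qquad\|G_a\|_4\le2\sqrt n.$$

The variables $|b_l|^2/M_l$ have means tending to $n-\kappa$ and summable variances. Together with Lemma 4.1, this shows that $\mathbb P(\Omega_L)\to1$.

Given $h\in S_{L,L'}$, choose $a_l=\|h_l\|_2$ and $u_l=a_lb_l/|b_l|$. By orthogonality of the $W_l$,

$$\Upsilon_{h,u}=\sum_la_l^2\frac{|b_l|}{\sqrt{M_l}}+(G_a,h).$$

Since $G_a=QG_a+\langle e,G_a\rangle e$, Hölder's inequality gives

$$|(G_a,h)|\le\|QG_a\|_2+\|G_a\|_4\|\langle e,h\rangle\|_{4/3}.$$

On $\Omega_L$ we therefore have

$$\min_h\max_u\Upsilon_{h,u}\ge\Delta-\frac\Delta8-\frac\Delta8-2\sqrt n\,\eta(e)=\frac\Delta2.$$

On the other hand, if $h\in S_{L,L'}$ belongs to $\bigoplus E_l$, then $\max_u\Xi_{h,u}\le\sup_{l\ge L}|\gamma_l|/\sqrt{M_l}$. Theorem 2.2 and Chebyshev's inequality now give

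$$\mathbb P\Big(S_{L,L'}\cap\bigoplus E_l\ne\emptyset\Big)\le1-\mathbb P(\Omega_L)+\frac4{\Delta^2}\sum_{l\ge L}\frac1{M_l}.$$

The events on the left increase with $L'$. The right side does not depend on $L'$ and tends to zero as $L\to\infty$. This proves the claim.

*All fields at once.* Among the unit fields with $\omega(A)>\kappa$, choose a countable family that is dense in the norm $\|\cdot\|_4$. Fix an outcome for which the claim holds for every member of this family.

The function $\eta$ is positive and continuous, because $\omega(A)=\|e\|_4^4$. Thus, given $e$, some member $e'$ satisfies $\|e-e'\|_4\le\eta(e')/2$. Hölder's inequality gives $\|\langle e-e',h\rangle\|_{4/3}\le\|e-e'\|_4\|h\|_2$. Using (15) for $e'$, we obtain on the corresponding tail $\bigoplus_{l\ge L}E_l$

$$\tfrac12\eta(e')\|h\|_2\le\|\langle e,h\rangle\|_{4/3}\le\|\langle e,h\rangle\|_1^{1/2}\|h\|_2^{1/2}.$$

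This is (14), with $C=4/\eta(e')^2$. ■

The passage to multipliers is a Hahn-Banach argument.

**Lemma 4.3** *Let $H$ be a linear subspace of $L^n_\infty[0,1]$ and let $c\in L^n_\infty[0,1]$. Let $e=c/|c|$ on $A=\{c\ne0\}$ and $e=0$ elsewhere. Suppose that, for some $C$,*

$$\|\langle e,h\rangle\|_2\le C\|\langle e,h\rangle\|_1\quad\forall h\in H.\tag{16}$$

*Then, for each measurable $\alpha>0$, there is a bounded measurable $\nu\ge0$ with*

$$\int_0^1\nu\alpha\langle c,h\rangle dt=\int_0^1\langle c,h\rangle dt\quad\forall h\in H.$$

**PROOF.** Write $y=\langle e,h\rangle$ and $w(t)=\pi\sqrt{t(1-t)}\,|c(t)|$, so that $\langle c,h\rangle dt=wy\,d\omega$. By (16), every measurable set $S$ satisfies $\int_S|y|d\omega\le C\omega(S)^{1/2}\|y\|_1$.

Choose $\beta>0$ so small that $A_1=\{w\ge\beta,\ \alpha\ge\beta\}$ has $C\omega(A\setminus A_1)^{1/2}\le1/2$. Then choose $0<\varepsilon\le\beta$ so small that $A_0=\{\alpha<\varepsilon\}$ has $C\|w\|_\infty\omega(A_0)^{1/2}\le\beta/2$. The sets $A_0$ and $A_1$ are disjoint, and

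$$\Big|\int_{A_0}\langle c,h\rangle dt\Big|\le\frac\beta2\|y\|_1\le\int_{A_1}|\langle c,h\rangle|dt.$$

Hence $\langle c,h\rangle|_{A_1}\mapsto\int_{A_0}\langle c,h\rangle dt$ is a well-defined linear functional of norm at most $1$ on a subspace of $L_1(A_1,dt)$. By the Hahn-Banach theorem it is represented by a function $v$ with $|v|\le1$, which we extend by zero outside $A_1$. Put

$$\nu=\frac{1-1_{A_0}+v}{\alpha}.$$

Then $0\le\nu\le2/\varepsilon$, and $\nu$ satisfies the required identity. ■

**Theorem 4.4** *Let $0\le\kappa<1$, and let $D(N)\ge0$ satisfy $\limsup D(N)/N\le\kappa$. There is a $\kappa$-admissible space $H$ of $\mathbb R^n$-valued polynomials that contains the constants and has $\dim H_N\ge D(N)$ for all large $N$.*

*If $\kappa=0$, the KKT rule holds on this $H$ at every local weak efficient solution satisfying (3), whatever its blocked set.*

**PROOF.** Define

$$\delta_l=\max\Big\{\kappa,\ \sup_{k\ge l}\ \max_{N\in\Lambda_k}\frac{D(N)}{k^{10}}\Big\}.$$

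This sequence is nonincreasing and tends to $\kappa$. Choose $l_0$ such that $d_l=\lceil\delta_lM_l\rceil<M_l$ for $l\ge l_0$, and put $d_l=0$ for $l<l_0$. Take the spaces $E_l$ from Theorem 4.2. Let $H$ be the algebraic sum of the $E_l$, $l\ge l_0$, and of all polynomials of degree less than $l_0^{10}$. If $N\in\Lambda_k$ with $k\ge l_0$, then

$$\dim H_N\ge nl_0^{10}+\sum_{l_0\le l<k}\delta_lM_l\ge\delta_kk^{10}\ge D(N).$$

Next, (16) holds on $H$ for every unit field $e$ on a set of $\omega$-measure greater than $\kappa$. Indeed, take $L$ from (14), and let $Y$ be the closure in $L_2(\omega)$ of $\{\langle e,h\rangle:h\in\bigoplus_{l\ge L}E_l\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are equivalent on $Y$, so $Y$ is closed in both spaces. All the functions $\langle e,h\rangle$, $h\in H$, lie in $Y+Y'$ for some finite-dimensional $Y'\subset L_2(\omega)$. This sum is again closed in both spaces, and the open mapping theorem gives (16).

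Now let $\bar x$ be a local weak efficient solution satisfying (3) and $\omega(B(\bar x))>\kappa$. Take $\mu,\alpha_i,\xi_j,\zeta_i$ from Proposition 2.1, and put $c=-\sum_j\mu_j\xi_j$. For a.e. $t\in B(\bar x)$, some $v$ has $\langle\xi_j(t),v\rangle<0$ for all $j$, so $c(t)\ne0$. Thus $\omega(\{c\ne0\})>\kappa$, and Lemma 4.3 applies with $\alpha=\alpha_0$.

Set $\lambda_i=\nu\alpha_i$. These functions are bounded and satisfy (1). By (4), $\sum_i\lambda_i\zeta_i=\nu\alpha_0c$, so

$$\int_0^1\Big\langle\sum_j\mu_j\xi_j+\sum_i\lambda_i\zeta_i,\ h\Big\rangle dt=\int_0^1(\nu\alpha_0-1)\langle c,h\rangle dt=0\quad\forall h\in H.\tag{17}$$

Since $\xi_j$ and $\zeta_i$ are selections of the generalized gradients, (17) implies (2).

Finally, let $\kappa=0$. Either $\omega(\{c\ne0\})>0$, or $c=0$ a.e. and (16) is trivial. So no assumption on $B(\bar x)$ is needed. ■

**Remark:** Taking constant $h$ in (17), with $\kappa=0$, gives the Aumann inclusion of [4, Theorem 3.6]. Under our hypotheses that conclusion therefore survives the failure of the lemma used to derive it. Also, (16) is automatic in finite dimension. So in Theorem 3.3 bounded multipliers exist on each $H_N$, although their norms must grow at least linearly along a subsequence.

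Combining Theorems 3.3 and 4.4, we obtain the exact threshold.

**Corollary 4.5** *Let $n\ge1$, $0\le\kappa<1$ and $D(N)\ge0$. A $\kappa$-admissible space $H$ of $\mathbb R^n$-valued polynomials with $\dim H_N\ge D(N)$ for all large $N$ exists if and only if*

$$\limsup_{N\to\infty}\frac{D(N)}{N}\le\kappa.$$

*In particular, some $\kappa$-admissible space has $\dim H_N/N\to\kappa$. The threshold is unchanged if integrable multipliers are allowed, or if only linear programs with one objective and one constraint are considered.*

**Corollary 4.6** *Let $n\ge1$ and $D(N)\ge0$. The following are equivalent.*

*(i) There is a linear space $H$ of $\mathbb R^n$-valued polynomials, containing the constants and with $\dim H_N\ge D(N)$ for all large $N$, on which the Fritz John rule holds at every local weak efficient solution of every problem (VCNP) satisfying the hypotheses of Section 2, with no constraint qualification.*

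*(ii) $D(N)=o(N)$.*

**PROOF.** Theorem 3.3 with $\kappa=0$, and the remark after it, show that (i) implies (ii).

Conversely, take $H$ from Theorem 4.4 with $\kappa=0$, and apply Proposition 2.1. If $\alpha_0>0$ a.e., the proof of Theorem 4.4 applies unchanged. Otherwise the set $S=\{\alpha_0=0\}$ has positive measure. Take $\mu=0$ and $\lambda_i=\alpha_i1_S$. These multipliers are not all zero, and by (4) they satisfy (1) and (2). ■
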